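# Modifying the inertia and the rank of a block 2 × 2 matrix through any set of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higham and Cheng found the smallest change to one diagonal block of a nonsingular real symmetric block $2\times2$ matrix that reduces the number of negative eigenvalues to a given level. We treat all the remaining choices of blocks, among them the constraint block of a KKT matrix, alone or together with the Hessian. In the 2-norm the distance is obtained by optimizing one eigenvalue over one scaling parameter, however many eigenvalues have to be moved, and for rational data it can be compared with a threshold in polynomial time. In the Frobenius norm this comparison is NP-hard for every choice of blocks that does not form a submatrix. The same dichotomy holds for reducing the rank of a real block $2\times2$ matrix. In particular, we determine the 2-norm error of the best low rank approximation that preserves a given submatrix. Along the way we extend Petersen's lemma from definite matrices to any number of negative eigenvalues, and find the exact range of every eigenvalue under separate 2-norm bounds on the perturbations of the blocks.

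*AMS classification:* 65F15; 15A42; 15A22; 68Q17

*Keywords:* Inertia; KKT matrix; Matrix nearness problem; Low rank approximation; S-lemma; NP-hardness

## 1. Introduction

Second order conditions in constrained optimization are statements about the inertia of a symmetric matrix

$$
C=\begin{bmatrix}H&A\\A^T&-D\end{bmatrix},\qquad H\in\mathbb R^{n\times n},\quad A\in\mathbb R^{n\times m},\quad D\in\mathbb R^{m\times m}.
\tag{1.1}
$$

When $C$ has too many negative eigenvalues, one would like to know how far the data are from data that pass the test. Higham and Cheng [12] answered this question, for every unitarily invariant norm, in two cases: when all of $C$ may change, and when $C$ is nonsingular and only $H$ may change. They fixed $A$ because their aim was to correct a Newton step.

If the aim is to measure a backward error, or to decide whether an observed inertia can be explained by noise, then the Jacobian must be allowed to change too, while a block $D=0$ must stay zero. The entries that may change no longer form a submatrix, and the reduction to an unstructured problem by Schur complements is lost. The same difficulty separates the known extensions of the Eckart–Young theorem [5,10] from the problem of low rank approximation with one submatrix held fixed.

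Our main result is that in the 2-norm these problems still have a simple answer. The distance from $C$ to the matrices with at most $\nu$ negative eigenvalues is

$$
\sup_t\ \max\left\{0,\ -\lambda_{\nu+1}\left(\begin{bmatrix}H/t&A\\A^T&-tD\end{bmatrix}\right)\right\},
$$

where $\lambda_k$ denotes the $k$th smallest eigenvalue. The supremum is over $t>0$ if only $A$ may change, and over $t\ge1$ if $H$ and $A$ may change. In contrast with [12], the choice of norm is decisive: both problems are NP-hard in the Frobenius norm.

Section 2 defines the problems and reviews earlier work. In Section 3 we determine when two quadratic forms are nonnegative on a common subspace of given dimension, and in Section 4 we deduce a minimax theorem for the inertia. The distance formulas are proved in Section 5 for the inertia and in Section 6 for the rank. Section 7 contains the hardness results, and Section 8 describes how to evaluate the formulas.

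## 2. Block patterns and their applications

All matrices are real. We write $i_-(M)$ for the number of negative eigenvalues of a symmetric matrix $M$, and $M\succeq0$ if $M$ is positive semidefinite. Eigenvalues are numbered in increasing order and singular values $\sigma_k$ in decreasing order. A contraction is a matrix $E$ with $\|E\|_2\le1$.

A *pattern* $\mathcal P$ is a nonempty set of blocks. For the matrix (1.1), of order $N=n+m$, and $0\le\nu<N$, define

$$
\psi_{\mathcal P}(C,\nu)=\min\{\|\Delta C\|:\ \Delta C=\Delta C^T\text{ vanishes outside }\mathcal P,\ \ i_-(C+\Delta C)\le\nu\}.
$$

Here $\mathcal P\subseteq\{H,A,D\}$, and $A^T$ changes together with $A$. As in [12], an eigenvalue counts as corrected once it reaches zero. For a possibly rectangular matrix

$$
T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix},
$$

and an integer $r\ge0$ smaller than both its dimensions, define

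$$
\phi_{\mathcal P}(T,r)=\min\{\|\Delta T\|:\ \Delta T\text{ vanishes outside }\mathcal P,\ \ \operatorname{rank}(T+\Delta T)\le r\}.
$$

A minimum over the empty set is $\infty$. Otherwise the minima are attained, since the feasible sets are closed.

These quantities arise in several ways.

1. If $D=0$ and the columns of $Z$ are a basis of $\operatorname{null}(A^T)$, then [4,11]
$$
i_-(C)=\operatorname{rank}(A)+i_-(Z^THZ).
\tag{2.1}
$$
Thus, while $A$ keeps full column rank, $\psi_{\{H,A\}}(C,m)$ is the structured backward error of the second order necessary condition $Z^THZ\succeq0$. Similarly, $\psi_{\{A\}}(C,m)$ measures how far the constraints must be tilted to exclude all negative curvature.

2. Applied to $C-\mu I$, the distance $\psi_{\{A\}}$ tells us how large a change in the coupling block is needed to move a specified eigenvalue up to $\mu$. For $A=0$, bounds in terms of spectral gaps are known [16].

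3. In a total least squares problem in which one submatrix of the data is known exactly, the rank has to be reduced using the other three blocks.

Of the seven symmetric patterns, three form submatrices, namely $\{H\}$, $\{D\}$ and $\{H,A,D\}$. These are the subject of [12]. Of the fifteen patterns for $T$, nine form submatrices. They are covered, in the 2-norm and the Frobenius norm, by the Eckart–Young–Mirsky theorem [18] and its extensions by Golub, Hoffman and Stewart [10] and Demmel [5]. We deal with the other four symmetric patterns and the other six general ones.

The exact results known to us for such structures concern a single vector. Petersen's lemma [20] decides whether a norm-bounded perturbation can destroy definiteness. Doyle [7] showed that scaling gives the exact distance to singularity for up to three full complex blocks, and Karow [13] gave formulas for perturbations with symmetries. The closest precedent for a one-parameter formula involving a whole subspace is due to Bernhardsson, Rantzer and Qiu [2], who reduce the rank of a complex matrix by a real, but otherwise unstructured, perturbation.

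Hardness is known for entrywise tolerances [21] and entrywise weights [9]. In those results the number of independently specified pieces grows with the matrix, whereas our patterns involve just a $2\times2$ partition.

## 3. Common semidefinite subspaces

For $k=1$ the following theorem is a form of Yuan's lemma [23], a relative of the S-lemma. Results of the same kind for subspaces on which two forms *vanish* are due to Amer [1] and to Li and Sze [17], and an inequality between a Hermitian and a symmetric form is treated in [2]. We have not seen the present version stated. Its proof uses the familiar link between the real eigenvalues of a pencil and the changes in its inertia; see, for example, [19].

**Theorem 3.1.** *Let $P$ and $Q$ be symmetric matrices of the same order. There is a subspace of dimension $k$ on which both $P$ and $Q$ are positive semidefinite if and only if $P+sQ$ has at least $k$ nonnegative eigenvalues for every $s>0$.*

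**Proof.** Necessity follows from the Courant–Fischer theorem. For sufficiency put $M(t)=(1-t)P+tQ$. By continuity, $M(t)$ has at least $k$ nonnegative eigenvalues for all $t\in[0,1]$.

The matrices with $k$ orthonormal columns form a compact set, so it is enough to find the subspace for pairs arbitrarily close to $(P,Q)$. Add $\delta I$ to both matrices, with $\delta>0$, and then make a generic symmetric perturbation of each of 2-norm less than $\delta$. We may therefore assume that $M(t)$ has at least $k$ *positive* eigenvalues on $[0,1]$, that $P$, $Q$ and $Q-P$ are nonsingular, and that the zeros of $\det M(t)$ are simple.

By the canonical form for real symmetric pencils [15], a real congruence independent of $t$ reduces $M(t)$ to a direct sum of blocks

$$
\pm(t-a),\qquad \begin{bmatrix}t-a&b\\b&a-t\end{bmatrix}\quad(b\ne0).
$$

A block of order 2 has exactly one positive eigenvalue for each $t$, and its quadratic form has the constant value $2|b|$ at $(1,\operatorname{sign}b)^T$. Select this vector from each such block. Select also the coordinate vector of each block of order 1 that is positive throughout $[0,1]$. If $c$ vectors have now been selected, it remains to find $l=k-c$ more, and we may suppose $l>0$.

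Discard the blocks that are negative throughout $[0,1]$. The remaining blocks are $t-a_i$ and $b_j-t$, with $a_i,b_j\in(0,1)$. Number them so that $a_1<a_2<\cdots$ and $b_1>b_2>\cdots$. Our assumption says that

$$
\#\{i:a_i<t\}+\#\{j:b_j>t\}\ge l,\qquad 0\le t\le1.
$$

Taking $t=1$ and $t=0$ shows that there are at least $l$ blocks of each kind. Taking $t=a_i$ shows that $b_{l+1-i}>a_i$ for $i=1,\dots,l$. For each such $i$, select the sum of the coordinate vectors of these two blocks. At this vector the form has the value

$$
(t-a_i)+(b_{l+1-i}-t)>0.
$$

The selected vectors are supported on disjoint sets of blocks. Hence $M(t)$ is positive definite on their span for all $t\in[0,1]$. □

We will turn subspaces into perturbations by an elementary fact [6]:

$$
W^TW\preceq Y^TY\quad\Longrightarrow\quad W=LY\ \text{ for some contraction }L.
\tag{3.1}
$$

Indeed, $Yx\mapsto Wx$ is a well defined contraction on the range of $Y$, and it can be extended by zero on the orthogonal complement.

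## 4. Inertia under a norm-bounded perturbation

The parameter $\theta$ in the next theorem allows the patterns $\{A\}$ and $\{H,A\}$ to be treated together.

**Theorem 4.1.** *Let $C\in\mathbb R^{N\times N}$ be symmetric, $F\in\mathbb R^{N\times f}$, $G\in\mathbb R^{N\times g}$ and $\theta\ge0$. For $E\in\mathbb R^{f\times g}$ put*

$$
\Delta(E)=FEG^T+GE^TF^T+\theta F(I-EE^T)F^T.
$$

*Then*

$$
\min_{\|E\|_2\le1}i_-(C+\Delta(E))=\max_{t>\theta}\ i_-(C+tFF^T+t^{-1}GG^T),
\tag{4.1}
$$

*and, for $k=1,\dots,N$,*

$$
\max_{\|E\|_2\le1}\lambda_k(C+\Delta(E))=\inf_{t>\theta}\ \lambda_k(C+tFF^T+t^{-1}GG^T).
\tag{4.2}
$$

**Proof.** For a contraction $E$ and $t>\theta$,

$$
tFF^T+t^{-1}GG^T-\Delta(E)=(t-\theta)F(I-EE^T)F^T+t^{-1}(G-tFE)(G-tFE)^T\succeq0.
$$

So the left side of (4.1) is at least the right side, which we call $\nu$. If $\nu=N$, equality follows. Otherwise consider

$$
P=\begin{bmatrix}C+\theta FF^T&G\\G^T&-\theta I\end{bmatrix},\qquad Q=\begin{bmatrix}FF^T&0\\0&-I\end{bmatrix}.
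$$

For $s>0$ and $t=\theta+s$, the trailing block of $P+sQ$ is $-tI$, and its Schur complement is $C+tFF^T+t^{-1}GG^T$. Hence $P+sQ$ has at least $N-\nu$ nonnegative eigenvalues. By Theorem 3.1, $P$ and $Q$ are positive semidefinite on the range of a matrix $\begin{bmatrix}Z\\W\end{bmatrix}$ with $N-\nu$ independent columns.

The condition on $Q$ is $W^TW\preceq Z^TFF^TZ$. By (3.1), $W=E^TF^TZ$ for a contraction $E$. In particular, $Z$ itself has full column rank. The condition on $P$ now reads

$$
Z^T(C+\Delta(E))Z\succeq0.
$$

Therefore $i_-(C+\Delta(E))\le\nu$, which proves (4.1).

Finally, $\lambda_k(M)\ge\mu$ if and only if $i_-(M-\mu I)<k$. Applying (4.1) to $C-\mu I$ for every real $\mu$ gives (4.2). □

For $\theta=0$, Petersen's lemma is the assertion that one side of (4.1) equals $N$ exactly when the other does. It corresponds to $k=N$ in (4.2). For interior eigenvalues, which are neither convex nor concave functions of the matrix, (4.2) shows that there is still no duality gap.

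One consequence is an exact blockwise form of Weyl's inequality.

**Corollary 4.2.** *Let $C$ be given by (1.1), let $\alpha,\beta,\gamma\ge0$, and put*

$$
\Omega_t=\operatorname{diag}\big((\alpha+\beta t)I_n,\ (\gamma+\beta/t)I_m\big).
$$

*As $\Delta C$ ranges over the symmetric perturbations with $\|\Delta H\|_2\le\alpha$, $\|\Delta A\|_2\le\beta$ and $\|\Delta D\|_2\le\gamma$, the set of values of $\lambda_k(C+\Delta C)$ is*

$$
\Big[\ \sup_{t>0}\lambda_k(C-\Omega_t),\ \ \inf_{t>0}\lambda_k(C+\Omega_t)\ \Big].
$$

**Proof.** The perturbations form a compact convex set, so the values form a closed interval. By monotonicity, in seeking the upper endpoint we may add $\alpha I$ and $\gamma I$ to the two diagonal blocks. Now use (4.2) with $\theta=0$, $F=\sqrt\beta\,[I_n\ \ 0]^T$ and $G=\sqrt\beta\,[0\ \ I_m]^T$. For the lower endpoint apply the same argument to $-C$. □

## 5. Modifying the inertia: The 2-norm

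We can now determine the distance for all the symmetric patterns not covered by [12]. No rank, nonsingularity or definiteness assumption is needed.

**Theorem 5.1.** *Let $C$ be given by (1.1), let $0\le\nu<N$, and put*

$$
C_t=\begin{bmatrix}H/t&A\\A^T&-tD\end{bmatrix}.
$$

*In the 2-norm,*

$$
\psi_{\mathcal P}(C,\nu)=\sup_{t\in J_{\mathcal P}}\max\{0,-\lambda_{\nu+1}(C_t)\},
\tag{5.1}
$$

*where both sides may be infinite, and*

$$
J_{\{A\}}=(0,\infty),\qquad J_{\{H,A\}}=[1,\infty),\qquad J_{\{A,D\}}=(0,1],\qquad J_{\{H,D\}}=\{1\}.
$$

**Proof.** Fix $\epsilon>0$. The matrix $C_t+\epsilon I$ is congruent to $C+\epsilon\operatorname{diag}(tI_n,t^{-1}I_m)$. So the right side of (5.1) is at most $\epsilon$ if and only if

$$
i_-\big(C+\epsilon\operatorname{diag}(tI_n,t^{-1}I_m)\big)\le\nu\qquad\text{for all }t\in J_{\mathcal P}.
\tag{5.2}
$$

It suffices to show that (5.2) is equivalent to $\psi_{\mathcal P}(C,\nu)\le\epsilon$. Let $F=\sqrt\epsilon\,[I_n\ \ 0]^T$ and $G=\sqrt\epsilon\,[0\ \ I_m]^T$.

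For $\mathcal P=\{A\}$ the equivalence is (4.1) with $\theta=0$.

For $\mathcal P=\{H,A\}$ write

$$
\Delta C=\begin{bmatrix}\Delta H&\epsilon E\\\epsilon E^T&0\end{bmatrix}.
$$

Taking Schur complements in $\epsilon I\pm\Delta C$ shows that $\|\Delta C\|_2\le\epsilon$ if and only if

$$
-\epsilon(I-EE^T)\preceq\Delta H\preceq\epsilon(I-EE^T).
$$

Such a $\Delta H$ exists precisely when $E$ is a contraction, and the choice $\Delta H=\epsilon(I-EE^T)$ then minimizes $i_-(C+\Delta C)$. With this choice $\Delta C$ is the matrix $\Delta(E)$ of Theorem 4.1 for $\theta=1$. The equivalence follows from (4.1), the endpoint $t=1$ being included by continuity.

The case $\{A,D\}$ follows by interchanging the two block rows and columns. For $\{H,D\}$, every perturbation of norm at most $\epsilon$ satisfies $\Delta C\preceq\epsilon I$, and $\epsilon I$ has the required pattern. □

For a KKT matrix one may prefer to measure the errors in the Hessian and the Jacobian separately. The whole trade-off between them is given by one formula.

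**Corollary 5.2.** *Let $m<n$ and $0\le\beta<\sigma_m(A)$. Let $\alpha(\beta)$ be the least 2-norm of a symmetric $\Delta H$ such that $H+\Delta H$ is positive semidefinite on $\operatorname{null}((A+\Delta A)^T)$ for some $\Delta A$ with $\|\Delta A\|_2\le\beta$. Then*

$$
\alpha(\beta)=\sup_{\tau>0}\ \max\{0,\ -\lambda_{m+1}(H-\tau AA^T)-\tau\beta^2\}.
\tag{5.3}
$$

*In particular, $\alpha(\beta)$ is a convex function of $\beta^2$.*

**Proof.** Every $A+\Delta A$ in question has rank $m$. A subspace with orthonormal basis $Z\in\mathbb R^{n\times(n-m)}$ occurs as the null space if and only if $\|A^TZ\|_2\le\beta$; for sufficiency take $\Delta A=-ZZ^TA$. Thus, for $\alpha\ge0$, we have $\alpha(\beta)\le\alpha$ if and only if $H+\alpha I$ and $\beta^2I-AA^T$ are positive semidefinite on a common subspace of dimension $n-m$. Apply Theorem 3.1. □

At $\beta=0$ the supremum is approached as $\tau\to\infty$ and gives the projected Hessian formula of [12, Section 7]. See [22] for penalty descriptions of the extreme projected eigenvalues when $A$ is fixed.

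As an illustration, take

$$
H=\begin{bmatrix}-1&100\\100&0\end{bmatrix},\qquad A=\begin{bmatrix}0\\1\end{bmatrix},\qquad D=0.
$$

The projected Hessian is $-1$, so a correction confined to $H$ has norm at least 1. By (5.3), $\alpha(\beta)=0$ exactly when

$$
\begin{bmatrix}\tau\beta^2-1&100\\100&-\tau(1-\beta^2)\end{bmatrix}
$$

is negative definite for no $\tau>0$. This means that $\tau(1-\tau\beta^2)(1-\beta^2)\le10^4$ for all $\tau>0$, that is, $\beta^2\ge1/40001$. So a change of norm about $5.0\times10^{-3}$ in the constraint removes the negative curvature. It is given by $\Delta A=-zz^TA$ with $z=(200,1)^T/\sqrt{40001}$, for which $z^THz=0$.

## 6. Modifying the rank: The 2-norm

After interchanging block rows or block columns, each of the six patterns for $T$ that do not form a submatrix becomes one of

$$
\mathcal P_2=\{T_{12},T_{21}\},\qquad \mathcal P_3=\{T_{11},T_{12},T_{21}\}.
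$$

The second corresponds to low rank approximation with $T_{22}$ preserved.

**Theorem 6.1.** *Let $r\ge0$ be smaller than both dimensions of $T$, and put*

$$
T_t=\begin{bmatrix}T_{11}/t&T_{12}\\T_{21}&tT_{22}\end{bmatrix}.
$$

*In the 2-norm, with infinite values allowed,*

$$
\phi_{\mathcal P_2}(T,r)=\sup_{t>0}\sigma_{r+1}(T_t),\qquad \phi_{\mathcal P_3}(T,r)=\sup_{t\ge1}\sigma_{r+1}(T_t).
$$

**Proof.** Let $T$ have $N$ columns and fix $\epsilon>0$. Write $z=\begin{bmatrix}x\\y\end{bmatrix}$ and $Tz=\begin{bmatrix}u\\v\end{bmatrix}$, and define quadratic forms in $z$ by

$$
q_1=\epsilon^2\|x\|_2^2-\|v\|_2^2,\qquad q_2=\epsilon^2\|y\|_2^2-\|u\|_2^2.
$$

The distance is at most $\epsilon$ if and only if some subspace $\mathcal Z$ of dimension $N-r$ is annihilated by $T+\Delta T$, where $\Delta T$ has the given pattern and $\|\Delta T\|_2\le\epsilon$.

For $\mathcal P_2$ this requires $\Delta T_{21}x=-v$ and $\Delta T_{12}y=-u$ on $\mathcal Z$. By (3.1), it is possible if and only if $q_1\ge0$ and $q_2\ge0$ on $\mathcal Z$.

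For $\mathcal P_3$ it is clearly necessary that $q_1\ge0$ and $q_1+q_2\ge0$ on $\mathcal Z$. These conditions are also sufficient, as in interpolation by triangular operators [14]. To see this, use (3.1) to choose $\Delta T_{21}$ of norm at most $\epsilon$ with $\Delta T_{21}x=-v$ on $\mathcal Z$. Put $B=[\Delta T_{21}\ \ 0]$ and $R=(\epsilon^2I-B^TB)^{1/2}$. On $\mathcal Z$,

$$
\|Rz\|_2^2=\epsilon^2\|z\|_2^2-\|v\|_2^2\ge\|u\|_2^2,
$$

so $LRz=-u$ there for some contraction $L$. The matrix $\Delta T=\begin{bmatrix}LR\\B\end{bmatrix}$ has the required pattern, norm and action on $\mathcal Z$.

By Theorem 3.1, a suitable $\mathcal Z$ exists if and only if $t^2q_1+q_2$ has at least $N-r$ nonnegative eigenvalues for all $t>0$ in the first case, and for all $t>1$ in the second. With $z'=\begin{bmatrix}tx\\y\end{bmatrix}$ we have

$$
t^2q_1+q_2=\epsilon^2\|z'\|_2^2-\|T_tz'\|_2^2.
$$

The condition is therefore $\sigma_{r+1}(T_t)\le\epsilon$, and it extends to $t=1$ by continuity. □

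## 7. Other norms and further blocks

The perturbations found in [12] are optimal for all unitarily invariant norms at once. We now show that, unless P = NP, the patterns considered here have no comparably efficient solution in the Frobenius norm. Write $\|M\|_{(p)}=(\sum_i\sigma_i(M)^p)^{1/p}$ for the Schatten $p$-norm, so that $\|M\|_{(2)}=\|M\|_F$.

**Theorem 7.1.** *Fix a rational number $p\ge1$. The following problems are NP-hard, the input being a partitioned rational matrix, the integer $\nu$ or $r$, and a rational $\epsilon>0$.*

*(a) Decide whether $\psi_{\mathcal P}(C,\nu)\le\epsilon$ in the Schatten $p$-norm, where $\mathcal P$ is any one of $\{A\}$, $\{H,A\}$, $\{A,D\}$. For the first two patterns one may require that $D=0$, $\operatorname{rank}(A)=m$ and $\nu=m$.*

*(b) Decide whether $\phi_{\mathcal P}(T,r)\le\epsilon$ in the Schatten $p$-norm, where $\mathcal P$ is either of $\mathcal P_2$, $\mathcal P_3$.*

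*(c) Decide whether $\psi_{\{H,D\}}(C,\nu)\le\epsilon$ in the Frobenius norm.*

The reductions are from the maximum cut problem [8]. In the rest of this section and in Appendix A, $n\ge2$ is the number of vertices of a simple graph with adjacency matrix $\Gamma=(e_{ij})$, and

$$
\kappa=\max_{s\in\{\pm1\}^n}\ \frac14\sum_{i<j}e_{ij}(s_i-s_j)^2
$$

is its maximum cut. We put $\Lambda=\operatorname{diag}(1,2,\dots,n)$. A signature matrix is a matrix $S=\operatorname{diag}(s_i)$ with $s_i=\pm1$.

The symbol $O(x)$ denotes a scalar or matrix of norm at most $n^ax$, where $a$ depends only on $p$. The small parameter is $\eta=n^{-b}$, where the integer $b$ is chosen sufficiently large after all the exponents $a$ have been fixed.

**Proof.** Let $B$ be symmetric with zero diagonal and $b_{ij}=e_{ij}(i/j-j/i)$ for $i<j$, and put $\omega=\sum_{i<j}b_{ij}^2$. For $K\in\mathbb R^{n\times n}$ write $X=\Lambda K\Lambda^{-1}$, and define

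$$
\begin{aligned}
v_1&=\min\{\|X-\eta B\|_{(p)}^p:\ K^TK\succeq I\},\\
v_2&=\min\{\|X-\eta B\|_{(p)}^p+\|K^{-1}\|_{(p)}^p:\ \det K\ne0\}.
\end{aligned}
\tag{7.1}
$$

Lemma A.1 shows that

$$
v_l=l\,n+\eta^2\big((p-1)\omega-4l\kappa\big)+O(\eta^3),\qquad l=1,2.
\tag{7.2}
$$

Put $\rho=\eta^{-3}$. We will use the fact that a Schatten norm does not increase on passing to a submatrix, or on replacing both diagonal blocks of a block $2\times2$ matrix by zero.

(a) Take $\nu=n$ and

$$
H=\begin{bmatrix}-\rho^2\Lambda^2&0\\0&\rho^4\Lambda^2\end{bmatrix},\qquad A=\begin{bmatrix}\eta B\\\rho I\end{bmatrix},\qquad D=0.
$$

If $\eta B$ is replaced by $X$, congruence with $\operatorname{diag}(\rho^{-1}I,\rho^{-2}I,\rho I)$ turns $C$ into

$$
M(X)=\begin{bmatrix}-\Lambda^2&0&X\\0&\Lambda^2&I\\X^T&I&0\end{bmatrix}.
$$

The Schur complement of the first two diagonal blocks is

$$
X^T\Lambda^{-2}X-\Lambda^{-2}=\Lambda^{-1}(K^TK-I)\Lambda^{-1}.
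$$

So $i_-(M(X))\le n$ if and only if $K^TK\succeq I$, and hence $\psi_{\{H,A\}}^p\le\psi_{\{A\}}^p\le2v_1$.

Conversely, let $\Delta C$ be optimal for $\{H,A\}$, and let it change $\eta B$ into $X$. Then $\Delta C=O(1)$ and $\|\Delta C\|_{(p)}^p\ge2\|X-\eta B\|_{(p)}^p$. The same congruence turns $C+\Delta C$ into $M(X)+O(\rho^{-1})$. Therefore

$$
M(X)+\delta\operatorname{diag}(\Lambda^2,\Lambda^2,\Lambda^{-2})
$$

has at most $n$ negative eigenvalues for some positive $\delta=O(\rho^{-1})$. Taking the Schur complement gives

$$
K^TK\succeq(1-\delta)\big((1+\delta)^{-1}-\delta\big)I.
$$

Thus a multiple $(1+O(\rho^{-1}))K$ is feasible for $v_1$. It follows that both $\psi_{\{H,A\}}^p$ and $\psi_{\{A\}}^p$ equal $2v_1+O(\eta^3)$. The pattern $\{A,D\}$ is obtained from $\{H,A\}$ by interchanging the blocks.

(b) Take $r=n$ and

$$
T=\begin{bmatrix}\rho\Lambda&\eta B\\0&\rho^{-1}\Lambda^{-1}\end{bmatrix}.
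$$

Let $X$ and $Y$ be the perturbed $(1,2)$ and $(2,1)$ blocks. The rank is at most $n$ if and only if $X\Lambda Y=\Lambda+\rho^{-1}\Delta T_{11}$. For $\mathcal P_2$ this says that $Y=K^{-1}$, so $\phi_{\mathcal P_2}^p=v_2$.

An optimal perturbation for $\mathcal P_3$ is $O(1)$, so it has $KY=I+O(\rho^{-1})$, and hence $K^{-1}=Y+O(\rho^{-1})$. The $p$th power of its norm is at least $\|X-\eta B\|_{(p)}^p+\|Y\|_{(p)}^p$ and at most $v_2$. Therefore $\phi_{\mathcal P_3}^p=v_2+O(\eta^3)$.

(c) The required instance, with $p=2$, is given in Lemma A.2.

In each case the instance can be constructed in polynomial time. By (7.2) and Lemma A.2, for any integer $k$ the $p$th powers of the distances for $\kappa\ge k$ and for $\kappa\le k-1$ lie on opposite sides of an explicitly known interval of length $\eta^2$. A rational $\epsilon$ whose $p$th power is in the interior of this interval can be found in polynomial time. □

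Even in the 2-norm, a second independent term in Theorem 4.1 makes the problem hard.

**Theorem 7.2.** *Given rational matrices $C=C^T$, $F_1,F_2,G_1,G_2$ and an integer $\nu$, it is NP-hard to decide whether there are contractions $E_1,E_2$ with*

$$
i_-\Big(C+\sum_{j=1}^2\big(F_jE_jG_j^T+G_jE_j^TF_j^T\big)\Big)\le\nu.
$$

**Proof.** Let the graph have $e$ edges, let $1\le k\le e$, and put $c=n^2+2e-4k>0$. The matrix $nI+\Gamma$ is positive definite. With $\mathbf 1$ the vector of ones, define

$$
P=\begin{bmatrix}c(nI+\Gamma)^{-1}&0\\0&-\mathbf 1\mathbf 1^T\end{bmatrix},\qquad
J=\begin{bmatrix}-E_1&I\\\Lambda&-E_2\Lambda\end{bmatrix},\qquad
M=\begin{bmatrix}P&J^T\\J&0\end{bmatrix}.
$$

Then $M$ has the stated form, and $\operatorname{rank}(J)=n+\operatorname{rank}(\Lambda-E_2\Lambda E_1)$. By (2.1), $i_-(M)\le n$ if and only if $E_2\Lambda E_1=\Lambda$ and $P$ is positive semidefinite on $\operatorname{null}(J)$.

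Taking determinants shows that contractions satisfying this equation are orthogonal. Then $E_1^T\Lambda^2E_1=\Lambda^2$, so the solutions are exactly $E_1=E_2=S$, with $S=\operatorname{diag}(s_i)$ a signature matrix. The null space consists of the vectors $(x,Sx)$, and the restriction of $P$ to it is $c(nI+\Gamma)^{-1}-ss^T$. This is positive semidefinite if and only if $s^T(nI+\Gamma)s\le c$, that is, if and only if $s$ cuts at least $k$ edges. □

## 8. Algorithm

The functions of $t$ in Theorems 5.1 and 6.1 need not be unimodal. Their suprema can nevertheless be located by a level set test, in the manner of Byers [3].

**Theorem 8.1.** *For rational data and rational $\epsilon>0$, the 2-norm inequalities $\psi_{\mathcal P}(C,\nu)\le\epsilon$ and $\phi_{\mathcal P}(T,r)\le\epsilon$ can be decided in polynomial time for all the patterns in Theorems 5.1 and 6.1.*

**Proof.** For $\{H,D\}$ one inertia computation suffices. In the other cases we have to check an upper bound on $i_-(M(t))$ over an interval, where $M(t)$ is a symmetric matrix polynomial of order $N$ and degree at most 2 with rational coefficients. For the inertia, $M(t)=tC+\epsilon\operatorname{diag}(t^2I_n,I_m)$, by (5.2). For the rank, $M(t)$ is the matrix of $t^2q_1+q_2$.

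Write $\det(\lambda I-M(t))=\sum_jc_j(t)\lambda^j$, and let $j$ be the least index for which $c_j$ is not the zero polynomial. Its degree is at most $2N$. On each open interval that contains no zero of $c_j$, the rank of $M(t)$ is constant, and hence so is its inertia. At a zero of $c_j$ the number of negative eigenvalues cannot exceed its values nearby.

It is therefore enough to compute the inertia at one rational point in each of at most $2N+1$ intervals. Forming $c_j$, isolating its real zeros, and finding the inertia of a rational matrix all take polynomial time. □

Bisection on $\epsilon$ now approximates any finite distance. When $\det M(t)$ is not identically zero, the break points in the proof are the real eigenvalues of a quadratic eigenvalue problem.

The perturbation in Theorem 4.1 can be approximated from the eigenvectors of one pencil. For small $\delta>0$, apply the construction in the proof of Theorem 3.1 to a suitable generic pair within $\delta$ of $(P,Q)$. It gives a matrix $\begin{bmatrix}Z\\W\end{bmatrix}$ with orthonormal columns on which both forms are bounded below by $-\delta I$. With $Y=F^TZ$, the matrix

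$$
E=Y(Y^TY+\delta I)^{-1}W^T
$$

is a contraction and satisfies $\|W-E^TY\|_2\le\sqrt\delta$, because $W^TW\preceq Y^TY+\delta I$. Also $Z^TZ\succeq(1-\delta)(1+\|F\|_2^2)^{-1}I$. Hence $\lambda_{\nu+1}(C+\Delta(E))\ge-c\sqrt\delta$, with $c$ depending only on $F$, $G$ and $\theta$. We have not analysed rounding errors in this construction.

Our hardness proofs move a number of eigenvalues or singular values that grows with the dimension. They leave open the complexity when that number is fixed, and the possibility of constant factor approximation in the Frobenius norm. Nor have we treated simultaneous upper bounds on the numbers of positive and negative eigenvalues.

## Appendix A

We keep the notation and the conventions of Section 7. In both lemmas the problem with $\eta=0$ has a minimizer for each sign vector, and the term of order $\eta^2$ selects a maximum cut.

**Lemma A.1.** *The minima (7.1) satisfy (7.2).*

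**Proof.** The minima exist because the sublevel sets are compact. For nonsingular $M\in\mathbb R^{n\times n}$ put

$$
h(M)=\sum_i(\sigma_i^p-1-p\log\sigma_i)=\|M\|_{(p)}^p-n-p\log|\det M|\ge0.
$$

If $h(M)\le\delta^2\le1$, all the singular values of $M$ and $M^{-1}$ are $1+O(\delta)$. The singular values of $I+U$ are $1+\lambda_i((U+U^T)/2)+O(\|U\|_F^2)$ for small $U$, so

$$
h(I+U)=\frac{p^2}{8}\|U+U^T\|_F^2+O(\|U\|_F^3).
\tag{A.1}
$$

Let $f_l$ be the objective function defining $v_l$, and put $g_1=p\log|\det K|$ and $g_2=h(K^{-1})$. Each $g_l$ is nonnegative on the corresponding feasible set, where $g_l\le\delta^2\le1$ implies $K^TK=I+O(\delta)$. For $l=1$ it even implies $K^TK=I+O(\delta^2)$. Since $\det X=\det K$, we have

$$
f_l-l\,n=h(X-\eta B)+g_l+p\log|\det(I-\eta X^{-1}B)|
\tag{A.2}
$$

whenever $X-\eta B$ is nonsingular.

We also need the following implication, for small $\delta$:

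$$
X^TX=I+O(\delta),\quad K^TK=I+O(\delta)\quad\Longrightarrow\quad K=S+O(\delta)
\tag{A.3}
$$

for some signature matrix $S$. The second hypothesis gives $X^T\Lambda^{-2}X=\Lambda^{-2}+O(\delta)$. Multiplying by $X$ and using the first gives $\Lambda^{-2}X-X\Lambda^{-2}=O(\delta)$. So the off-diagonal entries of $X$ are $O(\delta)$, and its diagonal entries are then $\pm1+O(\delta)$. This proves (A.3).

*Location of a minimizer.* Let $K$ be a minimizer. Comparison with $K=I$, using $\operatorname{tr}B=0$, shows that $f_l\le l\,n+O(\eta^2)$. Thus $X=O(1)$, and replacing $\eta$ by 0 changes $f_l$ by $O(\eta)$. By (A.2) with $\eta=0$, we get $h(X)+g_l=O(\eta)$, and (A.3) gives

$$
\tau:=\|K-S\|_F=O(\sqrt\eta)
$$

for some $S$.

Now $X^{-1}=S+O(\tau)$ and $\operatorname{tr}(SB)=0$, so the last term of (A.2) is $O(\eta\tau+\eta^2)$. The same bound therefore holds for the nonnegative terms $h(X-\eta B)$ and $g_l$. A second use of (A.3), necessarily with the same $S$, gives $\tau^2=O(\eta\tau+\eta^2)$. Hence $\tau=O(\eta)$ and $g_l=O(\eta^2)$.

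*Expansion.* Let $K=S(I+V)$ for any signature matrix $S$ and any $V=O(\eta)$. Then $X-\eta B=S(I+\Lambda V\Lambda^{-1}-\eta SB)$, and

$$
\log|\det(I-\eta X^{-1}B)|=\eta\operatorname{tr}(\Lambda V\Lambda^{-1}SB)-\tfrac12\eta^2\operatorname{tr}\big((SB)^2\big)+O(\eta^3).
$$

For each pair $i<j$ put $c=i/j$ and $d=c-1/c$, so that $b_{ij}=e_{ij}d$. Introduce the variables

$$
x=cv_{ij}+v_{ji}/c-\eta b_{ij}(s_i+s_j),\qquad y=v_{ij}+v_{ji}.
$$

This change of variables is invertible, and $1/d=O(1)$. By (A.1), the contribution of the pair to the first and last terms of (A.2) is, to second order,

$$
\frac{p^2}{4}x^2+p\eta b_{ij}(cs_jv_{ij}+s_iv_{ji}/c)-p\eta^2b_{ij}^2s_is_j.
$$

On substituting for $v_{ij}$ and $v_{ji}$, and using $(s_i+s_j)(cs_j-s_i/c)=d(1+s_is_j)$, this becomes

$$
\frac{p^2}{4}x^2+p\eta e_{ij}(cs_j-s_i/c)\,x+p\eta^2b_{ij}^2+p\eta e_{ij}(s_i-s_j)\,y.
\tag{A.4}
$$

The diagonal entries of $V$ contribute only nonnegative multiples of $v_{ii}^2$. Since $(cs_j-s_i/c)^2=d^2+(s_i-s_j)^2$, the minimum over $x$ of the first three terms of (A.4) is

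$$
\eta^2\big((p-1)b_{ij}^2-e_{ij}(s_i-s_j)^2\big).
\tag{A.5}
$$

For $l=1$, a minimizer has $K^TK=I+O(\eta^2)$, so $y=O(\eta^2)$ and the last term of (A.4) is $O(\eta^3)$. As $g_1\ge0$, summing (A.5) gives the lower bound in (7.2). For the upper bound let $S$ represent a maximum cut and take $K=S\exp(\Omega)$. Here $\Omega=O(\eta)$ is the skew-symmetric matrix for which $V=\Omega$ gives the minimizing values of $x$. This $K$ is feasible, $g_1=0$, and $V=\Omega+O(\eta^2)$.

For $l=2$, (A.1) shows that $g_2$ adds $p^2y^2/4$ for each pair, together with nonnegative multiples of $v_{ii}^2$ and an error $O(\eta^3)$. Minimizing over $y$ adds a further $-\eta^2e_{ij}(s_i-s_j)^2$ to (A.5). This gives the lower bound. It is attained, to within $O(\eta^3)$, by a maximum cut, the minimizing values of $x$ and $y$, and $v_{ii}=0$. □

**Lemma A.2.** *There are absolute integer constants $b>b'>0$ with the following property. Put $\zeta=n^{-b'}$, $\eta=n^{-b}$, $a_i=5/2+i\zeta$ and $L=\operatorname{diag}(a_i)$. Let $R$ be symmetric with zero diagonal and $r_{ij}=e_{ij}(a_i-a_j)$ for $i<j$, and let*

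$$
C=\begin{bmatrix}-L-\eta R&I\\I&-L+\eta R\end{bmatrix},\qquad \gamma=\|L\|_F^2-2n+2\eta^2\|R\|_F^2.
$$

*Then, in the Frobenius norm,*

$$
\big|\psi_{\{H,D\}}(C,n)^2-\gamma+18\eta^2\kappa\big|\le3\eta^2.
$$

**Proof.** Let $M=\begin{bmatrix}-X&I\\I&-Y\end{bmatrix}$ be an optimally perturbed matrix, and put $a=5/2$. The choice $X=2I$, $Y=I/2$ is feasible and has $\|M+aI\|_F^2=na^2$. Comparison with it shows that the optimal matrix satisfies

$$
\|M+aI\|_F^2\le na^2+O(\zeta).
$$

The $n$ largest eigenvalues of $M$ are nonnegative. They must therefore be $O(\zeta)$, and the others must be $-a+O(\sqrt\zeta)$. Hence $M^2+aM=O(\sqrt\zeta)$. The diagonal blocks of this matrix are $X^2-aX+I$ and $Y^2-aY+I$, so every eigenvalue of $X$ or $Y$ is within $O(\sqrt\zeta)$ of $2$ or $1/2$.

Put $w_i=(a_i^2-4)^{1/2}=3/2+O(\zeta)$. Fix $b'$ so large that $X$ and $L-\eta R-Y$ have all their eigenvalues at least $1/4$, and that

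$$
\Big|\max_{s\in\{\pm1\}^n}\sum_{i<j}e_{ij}(s_iw_i-s_jw_j)^2-9\kappa\Big|\le1.
\tag{A.6}
$$

From here on, the exponents in $O(\cdot)$ may depend on $b'$.

Since $X$ is positive definite, feasibility means $Y\preceq X^{-1}$. If $Y\ne X^{-1}$, moving $Y$ towards $X^{-1}$ preserves feasibility and changes the squared distance at the rate

$$
-2\operatorname{tr}\big((L-\eta R-Y)(X^{-1}-Y)\big)<0.
$$

So $Y=X^{-1}$. For any positive definite $X$, with $Y=X^{-1}$, put $U=X+X^{-1}-L$ and $V=X-X^{-1}$. Direct expansion gives

$$
\|M-C\|_F^2=\gamma+\|U\|_F^2-2\eta\operatorname{tr}(RV),
$$

and we have the identities

$$
LV-VL=VU-UV,\qquad V^2=(L+U)^2-4I.
\tag{A.7}
$$

At the optimum $V=O(1)$, so the first identity gives $v_{ij}=O(\|U\|_F)$ for $i\ne j$. A diagonal $X$ with $U=0$ has squared distance $\gamma$. Hence $\|U\|_F^2=O(\eta\|U\|_F)$, that is, $U=O(\eta)$. Now (A.7) gives, for some signs $s_i$,

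$$
v_{ii}=s_iw_i+O(\eta),\qquad (a_i-a_j)v_{ij}=(s_iw_i-s_jw_j)u_{ij}+O(\eta^2).
$$

Consequently

$$
\|M-C\|_F^2=\gamma+\sum_iu_{ii}^2+2\sum_{i<j}\big(u_{ij}^2-2\eta e_{ij}(s_iw_i-s_jw_j)u_{ij}\big)+O(\eta^3).
\tag{A.8}
$$

The minimum of the two sums over symmetric $U$ is

$$
-2\eta^2\sum_{i<j}e_{ij}(s_iw_i-s_jw_j)^2.
$$

This value is attained, to within $O(\eta^3)$, for every sign vector. To see this, take $X$ with diagonal entries $x_i=(a_i+s_iw_i)/2$ and off-diagonal entries $x_{ij}=O(\eta)$. Then (A.8) holds, with $u_{ii}=O(\eta^2)$ and

$$
u_{ij}=\big(1-(x_ix_j)^{-1}\big)x_{ij}+O(\eta^2).
$$

The coefficient of $x_{ij}$ equals $(a_i-a_j)/(x_i-x_j)$, whose reciprocal is $O(1)$. So the minimizing values of $u_{ij}$ can be reached to within $O(\eta^2)$.

The lemma follows from (A.6), once $b$ is so large that the remainders $O(\eta^3)$ are at most $\eta^2$. □

## References

[1] M. Amer, Quadratische Formen über Funktionenkörpern, Dissertation, Johannes Gutenberg-Universität Mainz, 1976.

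[2] B. Bernhardsson, A. Rantzer, L. Qiu, Real perturbation values and real quadratic forms in a complex vector space, Linear Algebra Appl. 270 (1998) 131–154.

[3] R. Byers, A bisection method for measuring the distance of a stable matrix to the unstable matrices, SIAM J. Sci. Statist. Comput. 9 (1988) 875–881.

[4] Y. Chabrillac, J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, Linear Algebra Appl. 63 (1984) 283–292.

[5] J.W. Demmel, The smallest perturbation of a submatrix which lowers the rank and constrained total least squares problems, SIAM J. Numer. Anal. 24 (1987) 199–206.

[6] R.G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966) 413–415.

[7] J.C. Doyle, Analysis of feedback systems with structured uncertainties, IEE Proc. D 129 (1982) 242–250.

[8] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

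[9] N. Gillis, F. Glineur, Low-rank matrix approximation with weights or missing data is NP-hard, SIAM J. Matrix Anal. Appl. 32 (2011) 1149–1165.

[10] G.H. Golub, A. Hoffman, G.W. Stewart, A generalization of the Eckart–Young–Mirsky matrix approximation theorem, Linear Algebra Appl. 88/89 (1987) 317–327.

[11] N.I.M. Gould, On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem, Math. Programming 32 (1985) 90–99.

[12] N.J. Higham, S.H. Cheng, Modifying the inertia of matrices arising in optimization, Linear Algebra Appl. 275–276 (1998) 261–279.

[13] M. Karow, μ-values and spectral value sets for linear perturbation classes defined by a scalar product, SIAM J. Matrix Anal. Appl. 32 (2011) 845–865.

[14] E.G. Katsoulis, R.L. Moore, T.T. Trent, Interpolation in nest algebras and applications to operator corona theorems, J. Operator Theory 29 (1993) 115–123.

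[15] P. Lancaster, L. Rodman, Canonical forms for Hermitian matrix pairs under strict equivalence and congruence, SIAM Rev. 47 (2005) 407–443.

[16] C.-K. Li, R.-C. Li, A note on eigenvalues of perturbed Hermitian matrices, Linear Algebra Appl. 395 (2005) 183–190.

[17] C.-K. Li, N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, Proc. Amer. Math. Soc. 136 (2008) 3013–3023.

[18] L. Mirsky, Symmetric gauge functions and unitarily invariant norms, Quart. J. Math. Oxford 11 (1960) 50–59.

[19] Y. Nakatsukasa, V. Noferini, Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems, arXiv:1711.00495.

[20] I.R. Petersen, A stabilization algorithm for a class of uncertain linear systems, Systems Control Lett. 8 (1987) 351–357.

[21] S. Poljak, J. Rohn, Checking robust nonsingularity is NP-hard, Math. Control Signals Systems 6 (1993) 1–9.

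[22] M. Wang, Y. Xia, The projected Hessian quantification theorem: Exact duality for constrained eigenvalues, arXiv:2609.18538.

[23] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, Math. Programming 47 (1990) 53–63.
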